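# Exact Geometric Stability Conditions for Identical Converters with Unknown Voltage Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized short-circuit ratio (gSCR) reduces a network of identical converters to a single converter, provided that all steady-state voltage angles agree. Certificates based on the Davis-Wielandt (DW) shell allow arbitrary angles, but are only sufficient. This paper determines the worst-case effect of the angles, treated as free parameters, on identical open-loop stable converters. The networks have a uniform R/X ratio and eigenvalues in a given interval. For unrestricted angles, we prove that all such systems, of any size and topology, are stable if and only if the symmetric two-converter systems are stable. Equivalently, one single-converter system is stable and a planar condition holds at every frequency. The reduction fails for some converter under every positive bound on the angle spread below 90°. It holds again for small spreads if the critical mode is nondegenerate and an explicit coefficient is positive. For an idealized grid-following converter with a subsynchronous mode on lossless lines, we obtain the exact stability boundary in closed form for every spread.

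## 1. Introduction

Wind and solar plants contain many converters of one design, and their small-signal stability is commonly assessed through the gSCR (Dong et al., 2018). The justification is a modal decomposition into single-converter systems, one for each eigenvalue of the network (Huang et al., 2019). It requires all converters to have the same admittance in the global $dq$ frame. Converters with identical controls and set-points generally violate this requirement once their terminal voltages have different angles.

Decentralized certificates avoid the requirement. The gain and phase conditions of Huang et al. (2024) and the $x$-$z$ graph condition of Huang et al. (2025) depend only on DW shells, which a rotation of the frame leaves unchanged. Later work covers variable operating points (Leng et al., 2026), quadratic constraints (Liu et al., 2026) and optimized multipliers (Gorbunov et al., 2026); see Huang et al. (2026) for a survey. These conditions are sufficient, so a failed test does not exhibit an unstable system. Exact criteria are available in other settings, such as droop-controlled devices on a given static lossless network (Bačić et al., 2026).

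However, to our knowledge, it has not been determined how much grid strength the angle differences really cost, or which network is the worst. This paper studies both questions for identical converters in the model of Huang et al. (2025). We show that a symmetric pair of converters is the worst case if the angles are unrestricted or take only two values (Theorem 4.4). The same holds for small spreads under a nondegeneracy and a sign condition (Theorem 4.5). The underlying geometric condition is sufficient for every spread and is also necessary for unrestricted angles (Theorem 4.3). In the latter case, no certificate that uses only the converter model and the eigenvalue interval can improve on it. Section 5 solves a phase-locked loop (PLL) model in closed form and shows that three converters can be worse than two under any spread bound below 90°.

## 2. Preliminaries

The **DW shell** of a square matrix $A$ is $\{(u^*Au,\|Au\|^2):\|u\|=1\}$. Replacing $u^*Au$ by its real part gives the **$x$-$z$ graph** $P(A)$, a convex subset of $\{z\ge x^2\}$. We write $[A,B]=AB-BA$, and a scalar added to a matrix stands for a multiple of the identity.

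A **disc** is a closed region of the Riemann sphere bounded by a circle or a line. Each disc has the form $\{z:F(1,z)\le0\}$, where $F$ is a Hermitian form on $\mathbb C^2$ with negative determinant. It contains $\infty$ when $F(0,1)\le 0$. We extend $F$ to pairs of vectors by $F(u_0,u_1)=\sum_{i,l}F_{il}\,u_i^*u_l$. If $L$ is Hermitian with eigenvalues $\mu_i$, and $v_i$ are the coordinates of $v$ in an orthonormal eigenbasis, then
$$F(v,Lv)=\sum_i F(1,\mu_i)\,|v_i|^2. \tag{1}$$
For unit $v$, the left side is an affine function on the DW shell of $L$. Circles thus play the role of planes separating DW shells, an idea due to Wielandt (1955).

**Lemma 2.1 (Nested Discs).** *Let $F_1,F_2$ have the same negative determinant. If the disc of $F_2$ lies in the interior of the disc of $F_1$, then $F_2-F_1\succ0$.*

**Proof.** A Möbius transformation, which acts on both forms by the same congruence, turns the discs into $|z|\le R_2$ and $|z|\le R_1$ with $R_2<R_1$. Then $F_i=c_i(|z_1|^2-R_i^2|z_0|^2)$ with $c_i>0$ and $c_1R_1=c_2R_2$. Hence $c_2>c_1$ and $c_1R_1^2>c_2R_2^2$. □

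## 3. Modeling of Identical Converters with Different Angles

We use the model of Huang et al. (2024, 2025), with all converters sharing one per-unit admittance $\mathbf Y_{\rm C}(s)$ in their local frames. Let $\epsilon$ be the common R/X ratio, $\omega_0$ the nominal frequency, and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Converter $i$, at angle $\theta_i$, is described by
$$G_i=e^{J\theta_i}Ge^{-J\theta_i},\qquad G(s)=\mathbf Y_{\rm C}(s)\,(s/\omega_0+\epsilon+J). \tag{2}$$
We assume only that $G=[g_{il}]\in\mathcal{RH}_\infty^{2\times2}$. The network is described by $L=\mathbf S^{-1/2}\mathbf B_{\rm r}\mathbf S^{-1/2}\succ0$, where $\mathbf B_{\rm r}$ is a grounded Laplacian and $\mathbf S$ is the diagonal matrix of capacities. The smallest eigenvalue of $L$ is the gSCR. The closed loop is stable if and only if
$$f(s)=\det\big({\rm diag}(G_1,\dots,G_N)+L\otimes I_2\big) \tag{3}$$
has no zero in the closed right half-plane, including $s=\infty$.

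Fix $\mathcal I=[\gamma,\Gamma]$ with $0<\gamma<\Gamma<\infty$, and a **spread** $\Delta>0$. Let $\mathcal S(\mathcal I,\Delta)$ be the class of all systems (3), of any size $N$, such that the eigenvalues of $L$ lie in $\mathcal I$ and $|\theta_i-\theta_l|\le\Delta$ for all $i,l$. Unrestricted angles correspond to $\Delta=2\pi$. We impose no power-flow or line-rating constraints. Such constraints would preserve our sufficiency statements, whereas necessity refers to the class as defined.

Put $\sigma=\sin^2\min(\Delta,\pi/2)$ and
$$\chi(s,z)=\det(G(s)+z),\qquad k(s)=\tfrac14\big[(g_{11}-g_{22})^2+(g_{12}+g_{21})^2\big]. \tag{4}$$
We usually omit the argument $s$. A single converter at ${\rm SCR}=\mu$ has $f=\chi(\mu)$.

A **symmetric pair** consists of two converters of unit capacity whose angles differ by $\phi$. Each is tied to the infinite bus by a susceptance $\mu$, and they are joined by a susceptance $(\nu-\mu)/2\ge0$. The eigenvalues of $L$ are then $\mu$ and $\nu$. We say that $G$ passes the **two-converter test** if every symmetric pair in $\mathcal S(\mathcal I,\Delta)$ is stable.

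**Lemma 3.1 (Effect of the Angles).**

*a) A symmetric pair has $f=\Psi(\mu,\nu,\sin^2\phi)$, where*
$$\Psi(\mu,\nu,t)=\chi(\mu)\chi(\nu)+t\,k\,(\mu-\nu)^2. \tag{5}$$

*b) Let a system in $\mathcal S(\mathcal I,\Delta)$ have $f(s)=0$. Put $\Lambda={\rm diag}(L,L)$ and choose $\eta$ with $\eta^2=k\sigma$. Then there are a Hermitian $T$ with $\|T\|\le1$ and a vector $v\neq0$ such that*
$$\chi(\Lambda)v+\eta\,[\Lambda,T]v=0. \tag{6}$$
*If $\Delta\ge\pi/2$, or if the angles take two values that differ by $\Delta$, one can take $T^2=I$.*

**Proof.** We pass to the sequence domain (Rygg et al., 2016), that is, to the eigenbasis $(1,\mp j)^\top/\sqrt2$ of $J$. There $G$ becomes $\begin{bmatrix}a&b\\c&d\end{bmatrix}$, with $bc=k$ and $\chi(z)=(a+z)(d+z)-k$. With $U={\rm diag}(e^{2j\theta_i})$,
$$f=\det\begin{bmatrix}a+L&bU\\cU^*&d+L\end{bmatrix}=\det\big[(a+L)(d+ULU^*)-k\big]. \tag{7}$$

a) For a pair, the determinant of $(a+L)(d+ULU^*)$ does not depend on $\phi$. Its trace equals the value at $\phi=0$ minus $(\mu-\nu)^2\sin^2\phi$. Since $f=\chi(\mu)\chi(\nu)$ at $\phi=0$, we obtain (5).

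b) A common rotation does not change $f$, so we may assume $|\theta_i|\le\Delta/2$. Define
$$V=\frac{U-\sqrt{1-\sigma}}{\sqrt\sigma},\qquad T=\begin{bmatrix}0&V\\V^*&0\end{bmatrix}.$$
For $\Delta\le\pi/2$ we have $|e^{2j\theta_i}-\cos\Delta|\le\sin\Delta$, with equality at $\theta_i=\pm\Delta/2$. For $\Delta\ge\pi/2$ we have $V=U$. This proves the claims about $T$.

If $k=0$, then $f=\det\chi(L)$ and (6) has a nonzero solution. Otherwise, let $(x,y)$ be a null vector of the block matrix in (7). The identity
$$\begin{bmatrix}d+L&-bU\\-cU^*&a+L\end{bmatrix}\begin{bmatrix}a+L&bU\\cU^*&d+L\end{bmatrix}=\begin{bmatrix}\chi(L)&b[L,U]\\c[L,U^*]&\chi(L)\end{bmatrix}$$
shows that $v=(x,\;b\sqrt\sigma\,y/\eta)$ solves (6). □

The entries of $[L,U]$ have modulus $2|L_{il}\sin(\theta_i-\theta_l)|$. For lossless lines at nominal voltage, the term neglected by the modal decomposition therefore consists of the normalized active power flows between the converters.

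## 4. Geometric Stability Conditions

This section first turns (6) into a planar condition, and then identifies cases in which a violation of the condition is realized by two converters.

### 4.1 Disc Separation

Fix $s$ with $k\neq0$. Define $\alpha,\beta$ (in either order) and a Möbius map $\Phi$ by
$$(\alpha+z)(\beta+z)=\chi(z)+k\sigma,\qquad \Phi(z)=\frac{k\sigma}{\alpha+z}-\beta. \tag{8}$$
Expanding both sides verifies that
$$\Psi(\mu,\nu,\sigma)=\big[(\alpha+\mu)(\beta+\nu)-k\sigma\big]\big[(\alpha+\nu)(\beta+\mu)-k\sigma\big], \tag{9}$$
where the second factor equals $(\alpha+\nu)(\mu-\Phi(\nu))$. We say that **disc separation** holds if some disc $\mathbb D$ satisfies
$$\mathcal I\subset\mathbb D,\qquad \Phi(\mathbb D)\cap\mathcal I=\varnothing. \tag{10}$$
Equivalently, a circle separates the segment $\mathcal I$ from the circular arc $\Phi(\mathcal I)$. The separation is **nested** if $\mathbb D$ can be chosen so that, in addition,
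$$\Phi(\mathbb D)\subset{\rm int}\,\mathbb D. \tag{11}$$

**Lemma 4.1 (Disc Separation).** *Let $\Lambda$ be Hermitian with spectrum in $\mathcal I$, and let $T$ be Hermitian with $\|T\|\le 1$. If nested disc separation holds, then (6) forces $v=0$. If $T^2=I$, disc separation suffices.*

**Proof.** Enlarging $\mathbb D$ slightly, we may assume $\mathcal I\subset{\rm int}\,\mathbb D$. Choose a Hermitian form $F$ such that the first of the forms
$$F_1(z_0,z_1)=F(\alpha z_0+z_1,\;\eta z_0),\qquad F_2(z_0,z_1)=F(\eta z_0,\;\beta z_0+z_1)$$
defines $\mathbb D$. The two forms have the same determinant. Since $F_2(1,\Phi(z))=|\eta/(\alpha+z)|^2F_1(1,z)$, the form $F_2$ defines $\Phi(\mathbb D)$. Thus $F_1(1,\mu)<0<F_2(1,\mu)$ on $\mathcal I$.

Let $v$ solve (6), and put
$$\mathbf u=((\alpha+\Lambda)v,\;\eta v),\qquad \mathbf w=(\eta v,\;(\beta+\Lambda)v),$$
$$\xi=(\alpha+\Lambda+\eta T)v/\eta,\qquad \xi'=(\beta+\Lambda+\eta T)v/\eta.$$
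By (6) and (8), $(\beta+\Lambda)\xi=\eta v+T(\beta+\Lambda)v$ and $(\alpha+\Lambda)\xi'=\eta v+T(\alpha+\Lambda)v$. With matrices acting on pairs entrywise, this gives
$$\mathbf u+T\mathbf w=(\eta\xi,\;(\beta+\Lambda)\xi),\qquad T\mathbf u+\mathbf w=((\alpha+\Lambda)\xi',\;\eta\xi').$$
Let $D=(I-T^2)^{1/2}$. Because $T$ is Hermitian, the cross terms cancel in
$$F(\mathbf u+T\mathbf w)-F(T\mathbf u+\mathbf w)=F(D\mathbf u)-F(D\mathbf w).$$
In terms of $F_1$ and $F_2$, this reads
$$F_2(\xi,\Lambda\xi)+\big(-F_1(\xi',\Lambda\xi')\big)+(F_2-F_1)(Dv,D\Lambda v)=0. \tag{12}$$
The first two terms are nonnegative by (1). In the third, either $D=0$, or $F_2-F_1\succ0$ by Lemma 2.1. Hence $\xi=0$ and $Dv=D\Lambda v=0$. It follows that $\mathbf u=-T\mathbf w$ and $D\mathbf w=0$, so $F(\mathbf u)=F(\mathbf w)$. This says $F_1(v,\Lambda v)=F_2(v,\Lambda v)$, which by (1) forces $v=0$. □

For $\sigma=1$, the resulting test is Wielandt's circle criterion for the difference of the normal matrices $L$ and $U\Phi(L)U^*$. Identity (12) extends it to bounded spreads. The classical converse lets $U$ range over all unitary matrices (Wielandt, 1955; Li et al., 2008), whereas we need a diagonal $U$ and an actual network. The next lemma supplies both.

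**Lemma 4.2 (Two-Converter Converse).** *If disc separation fails, then $\Psi(\mu,\nu,t)=0$ for some $\mu,\nu\in\mathcal I$ and $t\in[0,\sigma]$.*

**Proof.** If $\mathcal I$ meets $\Phi(\mathcal I)$, then (9) gives a zero with $t=\sigma$. So assume that the two arcs are disjoint. Regard the Riemann sphere as the unit sphere in $\mathbb R^3$, where circles are plane sections. No plane strictly separates the arcs, so their convex hulls have a common point, which lies in the open ball. Disjoint arcs of one circle have disjoint hulls, so the arcs lie in different planes. These planes intersect the ball in a common chord $\overline{AB}$ through that point.

A chord of a circle that meets the hull of an arc of that circle has an endpoint on the arc. As the arcs are disjoint, we may label the endpoints so that
$$A=\mu_0\in\mathcal I\setminus\Phi(\mathcal I),\qquad B=\Phi(\nu_0)\in\Phi(\mathcal I)\setminus\mathcal I .$$
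Let $[\mu,\nu]\subset\mathcal I$ contain $\mu_0$ and $\nu_0$. The chord from $\mu$ to $\nu$ meets $\overline{AB}$ in a single point $P_1$, and the chord from $\Phi(\mu)$ to $\Phi(\nu)$ meets it in a single point $P_2$. Both points depend continuously on $(\mu,\nu)$. The hulls of $[\mu,\nu]$ and of its image cut $\overline{AB}$ in $\overline{AP_1}$ and $\overline{P_2B}$.

For $[\mu,\nu]=\mathcal I$, these segments overlap. For the interval with endpoints $\mu_0,\nu_0$, we have $P_1=A$ and $P_2=B$. Hence $P_1=P_2$ for some intermediate interval. This point is not on the sphere, because the arcs are disjoint, so the two chords cross inside the ball. Their four endpoints are therefore concyclic and interlaced, and their cross-ratio is negative:
$$0>\frac{(\mu-\Phi(\mu))(\nu-\Phi(\nu))}{(\mu-\Phi(\nu))(\nu-\Phi(\mu))}=\frac{\Psi(\mu,\nu,0)}{\Psi(\mu,\nu,\sigma)}.$$
Here we used (8) and (9), taking a limit if one of the points is $\infty$. Since $\Psi$ is affine in $t$, it vanishes for some $t\in(0,\sigma)$. □

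### 4.2 Mixed Stability Condition and Two-Converter Reduction

**Theorem 4.3 (Geometric Stability Condition).** *Every system in $\mathcal S(\mathcal I,\Delta)$ is stable if the single converter is stable at ${\rm SCR}=\gamma$ and, for each $s=j\omega$ with $\omega\in[0,\infty]$, **either***

1. *the **gain condition** holds, i.e.,*
$$\min_{\mu\in\mathcal I}|\chi(\mu)|>\sqrt{|k|\sigma}\,(\Gamma-\gamma),\quad\textbf{or} \tag{13}$$
2. *$k\ne0$ and **nested disc separation** holds, **or***
3. *$k\neq0$, $\Delta\ge\pi/2$ and **disc separation** holds.*

*For $\Delta\ge\pi/2$, these hypotheses are also necessary.*

**Proof.** Subtracting the midpoint of $\mathcal I$ from $\Lambda$ shows that $\|[\Lambda,T]\|\le\Gamma-\gamma$. Hence (13) excludes nonzero solutions of (6). Conditions 2 and 3 exclude them by Lemma 4.1. By Lemma 3.1 and conjugate symmetry, no system in the class has a zero of $f$ on the extended imaginary axis.

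The path $(1-\tau)\gamma I+\tau L$, $\tau\in[0,1]$, stays in the class. By the argument principle, the number of right half-plane zeros is constant along it. At $\tau=0$ we have $f=\chi(\gamma)^N$, which has none.

Conversely, if the class is stable, then so are the single converter and all symmetric pairs. Thus $\Psi\ne0$ on $\mathcal I^2\times[0,\sigma]$. This gives (13) where $k=0$, and disc separation by Lemma 4.2 where $k\ne0$. □

**Theorem 4.4 (Two-Converter Reduction).** *Suppose that $G$ passes the two-converter test for $(\mathcal I,\Delta)$.*

*a) If $\Delta\ge\pi/2$, then every system with network eigenvalues in $\mathcal I$ is stable, whatever its size, topology, capacities and angles.*

*b) For any $\Delta$, every system in $\mathcal S(\mathcal I,\Delta)$ whose angles take at most two values is stable.*

**Proof.** Fix $s$ in the closed right half-plane or $s=\infty$. The test gives $\Psi\neq0$ on $\mathcal I^2\times[0,\sigma]$, and in particular $\chi\ne0$ on $\mathcal I$. If $k=0$ or all angles agree, then $f=\det\chi(L)\ne0$.

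Otherwise, in a) replace $\Delta$ by $2\pi$, which keeps $\sigma=1$. In b) replace $\Delta$ by the actual angle difference, which does not increase $\sigma$. Disc separation holds by Lemma 4.2. If $f(s)=0$, Lemma 3.1 would give a nonzero solution of (6) with $T^2=I$, contradicting Lemma 4.1. □

Since $\Gamma$ is arbitrary, Theorem 4.4 also holds when only the bound ${\rm gSCR}\ge\gamma$ is imposed on the networks and on the test.

### 4.3 Critical gSCR under a Small Spread

Fix $\Gamma$. The **critical gSCR** $\gamma^*(\Delta)$ is the infimum of those $\gamma$ for which every system in $\mathcal S([\gamma,\Gamma],\Delta)$ is stable. We call $\gamma_0\in(0,\Gamma)$ a **nondegenerate critical SCR** if:

- the single converter is stable for every SCR in $(\gamma_0,\Gamma]$;
- on the extended imaginary axis, $\chi(s,\gamma_0)$ vanishes exactly at $s=\pm j\omega_c$, with $0<\omega_c<\infty$;
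- at $(j\omega_c,\gamma_0)$, we have $k\neq0$ and $\partial_s\chi\ne0$, and the pole sensitivity $\lambda=-\partial_z\chi/\partial_s\chi$ has nonzero real part.

The second root $r_2$ of $\chi(j\omega_c,\cdot)$ then lies outside $[\gamma_0,\Gamma]$. Define
$$h(z)=k(j\omega_c)\Big(\frac1{z-r_2}-\frac1{\gamma_0-r_2}\Big),\qquad \ell(w)=\frac{\Re(\lambda w)}{\Re\lambda},\qquad C=\max_{\nu\in[\gamma_0,\Gamma]}\ell(h(\nu))\ge0. \tag{14}$$

**Theorem 4.5 (Small Spread).** *If $\gamma_0$ is a nondegenerate critical SCR, then*
$$\gamma^*(\Delta)=\gamma_0+C\Delta^2+o(\Delta^2)\qquad(\Delta\to0).$$
*If moreover $C>0$, the error is $O(\Delta^4)$, and two converters are exactly the worst case for all sufficiently small $\Delta$. That is, some symmetric pair with eigenvalues $\gamma^*(\Delta)<\nu\le\Gamma$ and angle difference $\Delta$ has a pole on the imaginary axis.*

**Proof.** *Step 1: local form of $\Phi$.* Let $r(s)$ be the root of $\chi(s,\cdot)$ with $r(j\omega_c)=\gamma_0$, so that $r'(j\omega_c)=1/\lambda$. Choose $\alpha,\beta$ analytic in $(s,\sigma)$ near $(j\omega_c,0)$, with $\beta=-r(s)$ at $\sigma=0$. Differentiating $\chi(-\beta)+k\sigma=0$ shows that $\partial_\sigma\Phi=h$ at $(j\omega_c,0)$.

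Use $w=h(z)$ as a coordinate, restricted to a fixed closed ball $\mathbb B$ whose interior contains the circular arc $\mathcal A=h([\gamma_0,\Gamma])$. This keeps $z$ away from $r_2$, so
$$\Phi=r(s)+\sigma\,\Xi(s,\sigma,w),\qquad \Xi\text{ analytic},\qquad \Xi(j\omega_c,0,w)=w.$$
At $\omega_c$ we have $\partial_\omega\Im r(j\omega)=\Re(1/\lambda)\ne0$. Take a small open interval $\Omega\ni\omega_c$, and then $\sigma$ small. For each $w\in\mathbb B$, the implicit function theorem gives exactly one $\omega\in\Omega$ at which $\Phi$ is real.

Write this real value as $\gamma_0+\sigma m_\sigma(w)$, where $m_\sigma(w)$ is smooth in $(\sigma,w)$. Differentiating at $\sigma=0$ gives $j\dot\omega/\lambda+w=m_0(w)$ with $\dot\omega$ and $m_0$ real. Hence $m_0=\ell$, and $m_\sigma=\ell+O(\sigma)$ in $C^2(\mathbb B)$.

*Step 2: an upper bound.* Fix $\delta>0$. Let $\mathbb K\subset\mathbb B$ be a disc containing $\mathcal A$ and $\{|w|\le\delta\}$, and put $\mathbb D=h^{-1}(\mathbb K)$. If $\Omega$ and $\sigma$ are small, depending only on $\mathbb B$ and $\delta$, then $\Phi(\mathbb D)$ is so close to $\gamma_0=h^{-1}(0)$ that (11) holds on $\Omega$. The real points of $\Phi(\mathbb D)$ are at most $\gamma_0+\sigma\max_{\mathbb K}m_\sigma$, a number that exceeds $\gamma_0$. For any larger $\gamma$, nested separation therefore holds on $\Omega$.

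For $\omega\in[0,\infty]\setminus\Omega$, the function $|\chi|$ is bounded away from zero on $[\gamma_0,\Gamma]$, so (13) holds for small $\sigma$. Theorem 4.3 now gives
$$\gamma^*(\Delta)\le\gamma_0+\sigma\max_{\mathbb K}m_\sigma. \tag{15}$$

*Step 3: the case $C=0$.* The compact arc $\mathcal A$ lies in the half-plane $\ell\le0$. It is therefore interior to discs $\mathbb K$ with $\max_{\mathbb K}\ell$ arbitrarily small. Applying (15) to each such disc, with $\mathbb B\supset\mathbb K$, gives $\gamma^*\le\gamma_0+o(\sigma)$. The single converter gives $\gamma^*\ge\gamma_0$.

*Step 4: the case $C>0$.* A nonconstant linear function has two maximizers on a circular arc or segment only if both endpoints are maximizers. One endpoint of $\mathcal A$ is $0$, so $\ell$ has a unique maximizer $w_0\neq0$. Let $w_\sigma$ maximize $m_\sigma$ on $\mathcal A$, so that $w_\sigma\to w_0$. Put
$$\mu_\sigma=\gamma_0+\sigma m_\sigma(w_\sigma)=\gamma_0+C\sigma+O(\sigma^2),\qquad \nu_\sigma=h^{-1}(w_\sigma).$$
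For small $\sigma$ we have $\mu_\sigma<\nu_\sigma\le\Gamma$, and $\mu_\sigma=\Phi(\nu_\sigma)$ at some $\omega\in\Omega$. By (9), the corresponding pair with $\phi=\Delta$ has an imaginary pole. Thus $\gamma^*\ge\mu_\sigma$.

For the reverse inequality, let $n_\sigma$ be the unit gradient of $m_\sigma$ at $w_\sigma$, and let $\langle\cdot,\cdot\rangle$ be the real inner product of the plane. Choose $\delta$ so that $\ell\le C/2$ for $|w|\le\delta$. We claim that, for some fixed $R$ and all small $\sigma$,
$$\varphi(w):=\langle n_\sigma,w_\sigma-w\rangle\ge\frac{|w-w_\sigma|^2}{2R}\quad\text{on }\mathcal A\cup\{|w|\le\delta\}. \tag{16}$$
Outside any fixed neighborhood of $w_0$, the function $\varphi$ converges uniformly on this set to $(C-\ell)/|\nabla\ell|$, which is bounded away from zero. Near $w_0$, parametrize $\mathcal A$ by arc length $t$. Then $\varphi(t_\sigma)=0$, and optimality gives $\varphi'(t_\sigma)(t-t_\sigma)\ge0$. There are two cases.

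- If $\mathcal A$ is transversal to the level line of $\ell$ at $w_0$, then $\varphi'$ has constant sign and is bounded away from zero near $w_0$. So $\varphi$ grows at least linearly in $|t-t_\sigma|$.
- If it is tangent, then $\mathcal A$ is not straight, since $\ell(w_0)\ne\ell(0)$. As $w_0$ is a maximizer, $\varphi''$ is close to the positive curvature of $\mathcal A$ near $w_0$. So $\varphi$ grows at least quadratically.

This proves the claim.

The inequality in (16) defines a disc $\mathbb K_\sigma$ of radius $R$. Enlarge $\mathbb B$ to contain all these discs, which does not change $m_\sigma$ near $\mathcal A$ for small $\sigma$. The Hessian of $m_\sigma$ is $O(\sigma)$, so on $\mathbb K_\sigma$
$$m_\sigma(w)\le m_\sigma(w_\sigma)-\Big(\frac{|\nabla m_\sigma(w_\sigma)|}{2R}-O(\sigma)\Big)|w-w_\sigma|^2\le m_\sigma(w_\sigma).$$
Now (15) with $\mathbb K=\mathbb K_\sigma$ gives $\gamma^*\le\mu_\sigma$. □

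The error term and the admissible range of $\Delta$ depend only on $G$ and $\Gamma$, and not on the number of converters.

## 5. Applications to Grid-Following Converters

Consider an idealized converter at unit voltage that injects a constant current $i_0>0$ along the $d$-axis of its PLL. With $e_2=(0,1)^\top$ and $\varsigma=s/\omega_0+\epsilon$, its model is
$$G=-i_0\,p(s)\,e_2e_2^\top(\varsigma+J),\qquad p(s)=\frac{2\zeta\omega_ns+\omega_n^2}{s^2+2\zeta\omega_ns+\omega_n^2}, \tag{17}$$
where $\zeta$ and $\omega_n$ are the damping ratio and natural frequency of the PLL. Putting $r=i_0p\varsigma$, we find $\chi(z)=z(z-r)$ and $k=r^2(1+\varsigma^{-2})/4$.

Let $X=L^{-1}$, $\theta_{il}=\theta_i-\theta_l$ and $Q={\rm diag}(e^{J\theta_i}e_2)\in\mathbb R^{2N\times N}$. Sylvester's determinant identity gives
$$f=(\det L)^2\det(I-i_0pK),\qquad K=Q^\top\big(X\otimes(\varsigma+J)\big)Q, \tag{18}$$
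with entries $K_{il}=X_{il}(\varsigma\cos\theta_{il}+\sin\theta_{il})$.

### 5.1 Case Study of Lossless Networks

Let $\epsilon=0$ and $0<\zeta<1/2$, and define
$$\gamma_0=\frac{i_0\omega_n}{2\zeta\omega_0},\quad \omega_c=\frac{\omega_n}{\sqrt{1-4\zeta^2}},\quad \bar x=\frac12\Big(\frac1\gamma+\frac1\Gamma\Big),\quad \rho=\frac12\Big(\frac1\gamma-\frac1\Gamma\Big).$$
At ${\rm SCR}=\mu$, the single converter has the characteristic polynomial $(\mu-4\zeta^2\gamma_0)s^2+2\zeta\omega_n(\mu-\gamma_0)s+\mu\omega_n^2$. It is stable exactly for $\mu>\gamma_0$, and $r(j\omega_c)=\gamma_0$.

**Proposition 5.1 (Exact Stability Boundary).** *In this setting, let $\omega_c\le\omega_0$. For every $\Delta$, all systems in $\mathcal S(\mathcal I,\Delta)$ are stable if and only if*
$$\bar x+\rho\sqrt{1+\sigma\big(\omega_0^2/\omega_c^2-1\big)}<1/\gamma_0. \tag{19}$$

**Proof.** Write $\kappa=\omega_0^2/\omega_c^2-1\ge0$, so that $k(j\omega_c)=-\gamma_0^2\kappa/4$.

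Assume (19). Then $\gamma>\gamma_0$, and by the homotopy in Theorem 4.3 it suffices to exclude zeros of $f$ at $s=j\omega$, $\omega\in[0,\infty]$. At $\omega=\infty$, we have $\|i_0pK\|\le4\zeta^2\gamma_0/\gamma<1$. At finite $\omega$, the matrix $K$ is skew-Hermitian. A zero then requires $\Re p(j\omega)=0$, that is, $\omega=\omega_c$.

At $\omega_c$, take a solution of (6) with $u=\Lambda v$ of unit norm. Write $\Lambda^{-1}=\bar x+\rho Z$ with $\|Z\|\le1$. Multiplying (6) by $u^*\Lambda^{-1}$ gives
$$1=\gamma_0(\bar x+\rho m)+\eta\rho\;u^*[Z,T]u,\qquad m=u^*Zu.$$
Moreover, $|u^*[Z,T]u|\le2\|(Z-m)u\|\le2\sqrt{1-m^2}$. Hence
$$1/\gamma_0\le\bar x+\rho\big(m+\sqrt{\sigma\kappa}\sqrt{1-m^2}\big)\le\bar x+\rho\sqrt{1+\sigma\kappa},$$
which contradicts (19).

Now let (19) fail. If $\gamma\le\gamma_0$, the single converter at ${\rm SCR}=\gamma$ is not stable. Otherwise, at $s=j\omega_c$,
$$\Psi(\gamma,\Gamma,t)=(\gamma\Gamma)^2\big[(1-\gamma_0\bar x)^2-\gamma_0^2\rho^2(1+t\kappa)\big].$$
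This is positive at $t=0$ and nonpositive at $t=\sigma$, so some symmetric pair has a pole at $j\omega_c$. □

We compare (19) with the decentralized condition of Huang et al. (2025), for a network with extreme eigenvalues $\gamma>\gamma_0$ and $\Gamma$. The matrix $G(j\omega_c)$ is singular, so their phase condition does not apply, and their gain condition implies their $x$-$z$ condition. The latter requires the convex set $P(G)\ni0$ to avoid the chord from $(-\gamma,\gamma^2)$ to $(-\Gamma,\Gamma^2)$. This means $\rho\|Gu\|<\|(1+\bar xG)u\|$ for all $u\ne0$. At $j\omega_c$ we have $G^2=-\gamma_0G$ and $\|G\|=\gamma_0\sqrt{1+\omega_0^2/\omega_c^2}$, so their certificate requires
$$\bar x+\rho\sqrt{1+\omega_0^2/\omega_c^2}<1/\gamma_0. \tag{20}$$
This is strictly more demanding than (19) for every spread.

For an 18 Hz mode in a 50 Hz grid and $\Gamma\to\infty$, (19) gives the following thresholds.

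| Spread $\Delta$ | 0° | 10° | 20° | 30° | 60° | unrestricted |
|---|---|---|---|---|---|---|
| $\gamma^*/\gamma_0$ | 1 | 1.05 | 1.17 | 1.32 | 1.73 | 1.89 |

The corresponding ratio from (20) is 1.98. For unrestricted angles, most of the gap between (20) and the classical gSCR criterion is therefore needed to exclude real instabilities. A known spread recovers much of that gap. For any fixed $\Delta>0$ and $\Gamma\to\infty$, the ratio $\gamma^*/\gamma_0$ grows without bound as $\omega_c/\omega_0\to0$.

### 5.2 Case Study of a Three-Converter System

We finally show that the angle $\pi/2$ in Theorem 4.4 a) cannot be lowered.

**Proposition 5.2 (Sharpness of 90°).** *For every $\mathcal I$ and every $\Delta\in(0,\pi/2)$, some $G\in\mathcal{RH}_\infty^{2\times2}$ passes the two-converter test although $\mathcal S(\mathcal I,\Delta)$ contains an unstable three-converter system.*

**Proof.** Take (17) with quasi-static lines, that is, with constant $\varsigma=\epsilon$. Choose $\epsilon>\tan\Delta$ and $i_0<\gamma/\epsilon$. By (18), each eigenvalue $z$ of the constant matrix $K$ contributes the polynomial
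$$s^2+(1-i_0z)(2\zeta\omega_ns+\omega_n^2). \tag{21}$$
For a symmetric pair, $z=\epsilon X_{11}\pm X_{12}\sqrt{\epsilon^2\cos^2\phi-\sin^2\phi}$. These numbers are real and at most $\epsilon/\gamma$, so the test is passed for every $\zeta>0$.

Now take the angles $0,\Delta/2,\Delta$, and let $E_{il}=\epsilon\cos\theta_{il}+\sin\theta_{il}>0$. Put $X=x_0I+\delta W$, where $1/x_0\in(\gamma,\Gamma)$, $W_{ii}=0$ and $W_{il}=(E_{il}E_{li})^{-1/2}$. For small $\delta>0$, the matrix $L=X^{-1}$ has negative off-diagonal entries, positive row sums and eigenvalues in $\mathcal I$. It is thus an admissible triangle network. The characteristic polynomial of $(K-\epsilon x_0)/\delta$ is
$$z^3-3z-(q+1/q),\qquad q^2=\prod_{n=1}^3\frac{\epsilon+t_n}{\epsilon-t_n},\quad q>0,$$
where $t_1,t_2,t_3$ are the tangents of $\theta_{12},\theta_{23},\theta_{31}$. These angles sum to zero, so $t_1+t_2+t_3=t_1t_2t_3$. Consequently,
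$$\prod_n(\epsilon+t_n)-\prod_n(\epsilon-t_n)=2(1+\epsilon^2)\,t_1t_2t_3\ne0 .$$
Thus $q+1/q>2$, and $K$ has a nonreal eigenvalue. For this eigenvalue, (21) has a root in the open right half-plane at $\zeta=0$, and hence for all small $\zeta>0$. □

The converter in this example depends on $\Delta$, so there is no conflict with Theorem 4.5, where the converter is fixed first.

## 6. Conclusions

For identical converters with unrestricted angles, stability on all networks with a uniform R/X ratio and eigenvalues in a given interval is decided exactly by two converters. It can be checked by separating a segment from a circular arc. For bounded spreads, nested discs give a sufficient condition. This condition attains the exact critical gSCR for small spreads when the critical mode is nondegenerate and $C>0$. We have not determined the exact threshold for a general converter at intermediate spreads, where more than two converters can be needed. That problem remains open, as does the worst case when the angles must satisfy power-flow constraints.
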